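# Tropical Fréchet Means of Random Samples: spanning forests and a binomial law for the optimal face

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tropical Fréchet objective of a sample in $\mathbb R^n/\mathbb R\mathbf 1$ is quadratic on each chamber of a braid arrangement. We ask which face of this arrangement contains the mean of a large random sample, and we determine the limit law. The hyperplanes through the mean are indexed by a random forest, obtained by deleting edges independently from a weighted random spanning tree. The rescaled face is a polytrope with independent exponential parameters. For data with independent uniform entries, the dimension of the face converges in law to $\mathrm{Binomial}(n-1,\frac1{n-1})$. Thus the mean lies in an open chamber with limiting probability $(n-1)^{-(n-1)}$. We deduce these results from a limit theorem in total variation for $q$-Fréchet means under arbitrary polytope gauges. For radial densities the resulting binomial law depends on neither the density nor the polytope.

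## 1. Introduction

A Fréchet mean minimizes the sum of squared distances to a sample. When the unit ball of the metric is a polytope, this sum has smooth curvature, like the objective of an ordinary mean. It also has creases, like the objective of a median. A minimizer may lie on any number of these creases.

For the tropical metric, Ferry, Lin, Améndola, Monod and Yoshida [4] organize the creases by the braid arrangement $\mathcal B_n(P)$ of the sample $P$. It consists of the hyperplanes $x_i-x_j=p_i-p_j$ for $p\in P$. Their exact algorithm distinguishes two cases: the mean is either a critical point inside a chamber or a boundary optimum. They give an example of each [4, Examples 28 and 29]. We ask how often each case occurs and, more precisely, *which face of the braid arrangement contains the mean of a random sample*.

The central limit theorem does not decide this. For $m$ points the mean fluctuates on the scale $m^{-1/2}$, whereas nearby chambers have diameter of order $m^{-1}$. The arrangement and the mean also depend on the same data.

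Our first result is a limit law for the creases through the mean, valid for every polytope gauge and every exponent $q>1$ (Theorem 9). The Hessian of the population objective splits as $A+B$, where $A$ comes from the smooth pieces and $B$ from the creases. The number of creases through the sample mean has the limiting generating function
$$\frac{\det(A+sB)}{\det(A+B)}.$$
If the density is a function of the distance to its center, then $A$ and $B$ are proportional, with a ratio depending only on $q$ and the dimension (Theorem 11).

Our second result describes the tropical face itself. Its affine span is given by a randomly thinned spanning tree (Theorem 12), and its shape by independent exponential variables (Theorem 14). For uniform entries, the limiting expected dimension of the face is exactly one for every $n$. The limiting probability that the mean is a vertex of the arrangement increases from $1/4$ to $1/e$ with $n$. We also find the length of the shortest positivity certificate in the sense of [4] (Corollary 15).

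After a review of related work, Section 2 introduces the setting. Section 3 proves a finite-sample density bound, and Section 4 derives the general limit law from it. Section 5 treats the braid arrangement, Section 6 evaluates two standard models, and Section 7 lists open questions.

### 1.1. Related Work

The closest work on random samples is by Talbut, McCormack and Monod [13]. For polytope norms and positive densities, they prove that the mean is unique with probability tending to one [13, Theorem 4.2]. They also study which configurations of faces have positive probability, in order to find the smallest sample size at which uniqueness has positive probability. We compute the limiting probabilities of these configurations.

Asymptotic normality of minimizers of convex criteria is classical [5, 10]. The weak convergence of the mean itself, which is part of Theorem 9, is therefore not new.

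Our method follows an idea of Koenker and Bassett [8], who obtain the density of a regression quantile by summing over the observations it interpolates. Knight [7] found the limit law of the covariates of those observations. Their loss is piecewise linear, so $A=0$, the solution is a vertex, and the question of its dimension does not arise. For related density formulas for smooth criteria, see Skovgaard [11]. The determinantal structure of random spanning trees is due to Burton and Pemantle [2], and the representation of determinantal counts as Bernoulli sums can be found in [6].

## 2. Walls and Ties

This section fixes the geometry and the sampling model. We work with general polytopes, since the proofs are no longer in that generality.

### 2.1. Polytope Gauges and the Tropical Metric

Fix $r\ge2$ and a real number $q>1$. Let $\mathcal G$ be the vertex set of a polytope in $\mathbb R^r$ with the origin in its interior, and put
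$$\|y\|=\max_{g\in\mathcal G}\langle g,y\rangle .$$
We do not assume symmetry, so the asymmetric tropical distance of [3] is included. The Euclidean norm is written $|y|$.

The *cone* $C_g$ is the open set on which $g$ is the only maximizer. A *wall* $W$ is a nonempty set consisting of all points with the same pair of maximizers and no others. We name this pair $g_W$ and $g_W+u_W$. Then $W$ is relatively open in $u_W^\perp$ and does not contain $0$. The points outside all cones and walls form a set of codimension at least two. Let $\sigma_W$ be Lebesgue measure on $u_W^\perp$ divided by $|u_W|$. A set $F$ of walls is *independent* if the family $(u_W)_{W\in F}$ is linearly independent.

**Example 1.** For $n\ge3$, identify $\mathbb R^n/\mathbb R\mathbf 1$ with $\mathbb R^{n-1}$ through the coordinates $y_i-y_n$. The tropical metric is $d_{\rm tr}(x,p)=\|p-x\|$, where $\|y\|=\max_i y_i-\min_i y_i$. Here $\mathcal G$ consists of the roots $e_i-e_j$, with the last coordinate deleted. A point lies on a wall when one of its two extreme values is attained exactly twice, say at $i$ and $j$, and the other exactly once. In that case $u_W=\pm(e_i-e_j)$, and we give $W$ the *label* $ij$. A set of walls is independent exactly when its labels are distinct and form a forest on $[n]$.

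Put $\rho(y)=\|y\|^q/q$. On $C_g$, its gradient and Hessian are
$$\psi(y)=\|y\|^{q-1}g,\qquad J(y)=(q-1)\|y\|^{q-2}gg^\top .$$
We set both to zero outside the cones. At $y\in W$, the subdifferential of $\rho$ consists of the vectors $\|y\|^{q-1}(g_W+tu_W)$ with $0\le t\le1$.

### 2.2. Regular Samples

A *$q$-Fréchet mean*, or simply a *mean*, of $P=(p^{(1)},\dots,p^{(m)})$ is a minimizer of the convex function
$$c(x)=\sum_{\nu=1}^m\rho(p^{(\nu)}-x).$$
The *residuals* at a mean $\tilde x$ are the vectors $p^{(\nu)}-\tilde x$. A sample point is *tied* if its residual lies on a wall.

**Definition 2.** A sample is *regular* if its mean is unique, every residual lies in a cone or on a wall, and the tied points have distinct walls which form an independent set $F$. We call $F$ the *tie set* and write $y_W$ for the residual on $W\in F$.

For a regular sample, the condition $0\in\partial c(\tilde x)$ reads
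$$\sum_{\nu\text{ untied}}\psi(p^{(\nu)}-\tilde x)+\eta(y,t)=0,\qquad \eta(y,t):=\sum_{W\in F}\|y_W\|^{q-1}(g_W+t_Wu_W). \tag{1}$$
By independence, this determines the *weights* $t_W\in[0,1]$ uniquely.

**Example 3.** For $q=2$, the points $(-3,0,0)$, $(0,-6,0)$, $(0,0,-12)$ of [4, Example 17] have the unique tropical mean $(0,0,-1)$. Only the last residual $(0,0,-11)$ lies on a wall, and its label is $12$. Equation (1) becomes
$$4(e_3-e_1)+7(e_3-e_2)+11\Big(\tfrac4{11}(e_1-e_3)+\tfrac7{11}(e_2-e_3)\Big)=0 .$$

### 2.3. Random Samples

From now on, the sample consists of independent copies of a point $p$ with density $f$. We assume the following.

- **(A1)** We have $f(y)\le C(1+|y|)^{-(r+2q-2+\delta)}$ for some $C,\delta>0$. The discontinuities of $f$ form a null set in $\mathbb R^r$ and in every hyperplane through $0$.
- **(A2)** We have $\mathbb E\,\psi(p)=0$.
- **(A3)** The vertices $g$ with $\mathbb P(p\in C_g)>0$ span $\mathbb R^r$.

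Condition (A2) places a population mean at the origin. So every positive continuous density with the decay in (A1) satisfies all three conditions after a translation. Define
$$A=\mathbb E\,J(p),\qquad b_W=\int_W\|y\|^{q-1}f(y)\,d\sigma_W(y),\qquad B=\sum_Wb_W\,u_Wu_W^\top,$$
and put $H=A+B$ and $\Sigma=\mathbb E\,\psi(p)\psi(p)^\top$. These quantities are finite by (A1). The matrices $A$, $H$ and $\Sigma$ are positive definite by (A3). We write $\gamma_\Sigma$ for the density of $N(0,\Sigma)$.

Let $F=\{W_1,\dots,W_k\}$ be independent. Choose vectors $w_j$ with $\langle u_{W_i},w_j\rangle=\delta_{ij}$, and a matrix $\Lambda$ whose columns form a basis of $\bigcap_iu_{W_i}^\perp$. With $V=(w_1,\dots,w_k,\Lambda)$, put
$$D_F(M)=\frac{\det(\Lambda^\top M\Lambda)}{(\det V)^2},$$
where an empty determinant is $1$. On positive semidefinite matrices, $D_F$ is nonnegative, monotone, and homogeneous of degree $r-k$.

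**Lemma 4.** *For indeterminates $\zeta_W$,*
$$\det\Big(M+\sum_W\zeta_W\,u_Wu_W^\top\Big)=\sum_{F\text{ independent}}D_F(M)\prod_{W\in F}\zeta_W .$$

*Proof.* The left side is affine in each $\zeta_W$. If the variables outside a set $F$ are put to zero, its degree is at most the rank of $(u_W)_{W\in F}$. Hence only independent sets occur. For such a set,
$$V^\top\Big(M+\sum_i\zeta_{W_i}u_{W_i}u_{W_i}^\top\Big)V=V^\top MV+\operatorname{diag}(\zeta_{W_1},\dots,\zeta_{W_k},0,\dots,0).$$
The coefficient of $\prod_i\zeta_{W_i}$ in the determinant of the right side is $\det(\Lambda^\top M\Lambda)$. ∎

Consequently
$$\pi(F)=\frac{D_F(A)}{\det H}\prod_{W\in F}b_W \tag{2}$$
is a probability distribution on independent sets of walls. Next we identify $H$ as the Hessian of the population objective.

**Lemma 5.** *For every $z\in\mathbb R^r$, we have $\mathbb E\,\psi(p-\varepsilon z)=-\varepsilon Hz+o(\varepsilon)$ as $\varepsilon\downarrow0$. Moreover, $\psi(p-x)\to\psi(p)$ in $L^2$ as $x\to0$.*

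*Proof.* For almost every $y$, the segment from $y$ to $y-\varepsilon z$ stays in the cones apart from finitely many transversal crossings of walls. Adding the smooth variation of $\psi$ and its jumps gives
$$\psi(y)-\psi(y-\varepsilon z)=\int_0^\varepsilon J(y-sz)z\,ds+\sum_W\ \sum_{\substack{0<s<\varepsilon\\ y-sz\in W}}\|y-sz\|^{q-1}\operatorname{sgn}\langle u_W,z\rangle\,u_W .$$
Integrate against $f(y)\,dy$ and substitute $y=w+sz$. In the term of a wall $W$, we have $dy=|\langle u_W,z\rangle|\,d\sigma_W(w)\,ds$. By (A2), the vector $-\mathbb E\,\psi(p-\varepsilon z)$ therefore equals
$$\int_0^\varepsilon\Big(\int J(w)f(w+sz)\,dw+\sum_Wu_Wu_W^\top\int_W\|w\|^{q-1}f(w+sz)\,d\sigma_W(w)\Big)z\,ds .$$
By (A1) and dominated convergence, the matrix in parentheses tends to $A+B$ as $s\to0$.

The second claim also follows by dominated convergence, since $\psi$ is continuous almost everywhere and $\mathbb E|p|^{2q-2}<\infty$. ∎

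## 3. A Density Bound for the Ties

We now parametrize samples by their mean, tied residuals and weights. For this we need $r$ sample points whose distances to the mean can be adjusted to solve (1). We first show that such points may be planted in the sample.

### 3.1. Planting Anchors

By (A3), there is a basis $h_1,\dots,h_r\in\mathcal G$ with $\mathbb P(p\in C_{h_j})>0$. By (A1), $f$ is bounded below by a positive constant on some open ball in $C_{h_j}$. Choose a continuous probability density $f_j$ with compact support in that ball. Then choose an open ball $U$ around $0$ such that
$$\operatorname{supp}f_j-\overline U\subset C_{h_j}\qquad(1\le j\le r).$$
In the tropical case we choose these sets so that they also avoid all hyperplanes $y_i=y_l$.

The *planted sample* consists of *anchors* $\bar p_1,\dots,\bar p_r$ with densities $f_1,\dots,f_r$, together with $m-r$ points with density $f$. All $m$ points are independent.

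**Lemma 6.** *The total variation distance between the original sample and a uniformly random reordering of the planted sample tends to zero as $m\to\infty$.*

*Proof.* Write $(m)_r=m(m-1)\cdots(m-r+1)$. The supports of the $f_j$ are disjoint, so the likelihood ratio of the second law with respect to the first is
$$\frac1{(m)_r}\prod_{j=1}^r\sum_{\nu=1}^m\frac{f_j(p^{(\nu)})}{f(p^{(\nu)})}.$$
It has expectation $1$, and it tends to $1$ almost surely by the law of large numbers. By Scheffé's lemma it tends to $1$ in $L^1$. ∎

Our limit statements do not depend on the order of the sample. It therefore suffices to prove them for the planted sample.

The *height* $s_j=\langle h_j,\bar p_j\rangle$ has a continuous compactly supported density $\beta_j$. On $U$, the anchors contribute
$$\frac1q\sum_{j=1}^r(s_j-\langle h_j,x\rangle)^q$$
to $c(x)$, so $c$ is strictly convex on $U$. In particular, a mean lying in $U$ is unique.

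The differences $s_j-\langle h_j,x\rangle$ are bounded away from $0$ and $\infty$, uniformly for $x\in\overline U$. Hence the random vector
$$\sum_j\psi(\bar p_j-x)=\sum_j(s_j-\langle h_j,x\rangle)^{q-1}h_j$$
has a density $\kappa_x(\xi)$ which is continuous on $\overline U\times\mathbb R^r$ and vanishes for $\xi$ outside a fixed compact set.

### 3.2. A Change of Variables

Let $m\ge2r$, let $F$ be an independent set of $k$ walls, and put $N=m-r-k$. Let $\mathcal E_F$ be the event that the planted sample is regular, with tie set $F$ and mean in $U$. On this event the anchors are untied. We call the list of the other $N$ untied points the *bulk*.

For independent points $\mathbf p=(p_1,\dots,p_N)$ with density $f$, put
$$G(x)=\sum_{\nu=1}^N\psi(p_\nu-x),\qquad M(x)=\sum_{\nu=1}^NJ(p_\nu-x).$$

**Proposition 7.** *For every measurable $\Theta\ge0$, the expectation $\mathbb E[\Theta(\tilde x,y,t,\mathrm{bulk})\,\mathbf 1_{\mathcal E_F}]$ is at least*
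$$(m-r)_k\int\mathbb E\Big[\Theta(x,y,t,\mathbf p)\,D_F(M(x))\,\kappa_x\big(-G(x)-\eta(y,t)\big)\Big]\prod_{W\in F}\|y_W\|^{q-1}f(x+y_W)\;dx\,d\sigma\,dt .$$
*The integral is over $x\in U$, $y_W\in W$ and $t_W\in(0,1)$, and $d\sigma=\prod_{W\in F}d\sigma_W(y_W)$.*

*Proof.* Write $F=\{W_1,\dots,W_k\}$, and abbreviate the subscript $W_i$ to $i$. There are $(m-r)_k$ ways to choose which points $p'_1,\dots,p'_k$ are tied to these walls. The choices give disjoint events with equal contributions, so we fix one. We condition on the remaining non-anchor points $\mathbf p$.

Let $U'$ be the set of $x\in U$ for which every $p_\nu-x$ lies in a cone. It is open and has full measure in $U$. Let $\mathcal D$ be the open set of triples $(x,y,t)$ in the domain of integration with $x\in U'$ and $\kappa_x(-G(x)-\eta(y,t))>0$.

Define a $C^1$ map on $\mathcal D$ by $\Phi(x,y,t)=(p'_1,\dots,p'_k,s)$. Here $p'_i=x+y_i$, and $s$ is the unique solution with $s_j>\langle h_j,x\rangle$ of
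$$\Psi:=\sum_j(s_j-\langle h_j,x\rangle)^{q-1}h_j+G(x)+\sum_i\langle g_i,p'_i-x\rangle^{q-1}(g_i+t_iu_i)=0 .$$
Positivity of $\kappa_x$ ensures that $s$ exists and is the height vector of some admissible anchors. For any such anchors, $\Psi=0$ is the optimality condition (1). So $x$ is a mean, and it is unique because it lies in $U$. The sample is then regular, with tied residuals $y$ and weights $t$. It follows that $\Phi$ is injective, and that $\mathcal E_F$ holds whenever $(p',s)\in\Phi(\mathcal D)$.

To compute the Jacobian, write $x=\sum_i\alpha_iw_i+\Lambda v$, so that $dx=|\det V|\,d\alpha\,dv$. Then $p'_i=\alpha_iw_i+y'_i$, where $y'_i\in u_i^\perp$ differs from $y_i$ by a function of $(\alpha,v)$. Since $\langle u_i,w_i\rangle=1$, we have $dp'_i=d\alpha_i\,d\sigma_i(y'_i)$. Therefore
$$dx\,d\sigma=|\det V|\;dv\prod_idp'_i . \tag{3}$$

Now hold the $p'_i$ fixed, which also fixes $\alpha$. We have $\partial_{t_i}\Psi=\|y_i\|^{q-1}u_i$. Up to columns in the span of the $u_i$, we also have $\partial_v\Psi=-\widehat M\Lambda$, where
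$$\widehat M=M(x)+\sum_jJ(\bar p_j-x)+(q-1)\sum_i\|y_i\|^{q-2}g_ig_i^\top\succeq M(x).$$
The matrix $V^\top\partial_{(t,v)}\Psi$ is block triangular. Hence
$$|\det\partial_{(t,v)}\Psi|=\frac{\det(\Lambda^\top\widehat M\Lambda)}{|\det V|}\prod_i\|y_i\|^{q-1}. \tag{4}$$

Along $\Psi=0$ we have $|\det\partial_s\Psi|\,ds=|\det\partial_{(t,v)}\Psi|\,dt\,dv$. By the definition of $\kappa_x$, we also have $\prod_j\beta_j(s_j)=\kappa_x(-G(x)-\eta)\,|\det\partial_s\Psi|$. Combining these identities with (3) and (4) gives
$$\prod_j\beta_j(s_j)\,ds\prod_idp'_i=\kappa_x(-G(x)-\eta)\,D_F(\widehat M)\prod_i\|y_i\|^{q-1}\;dx\,d\sigma\,dt .$$
Multiply by $\Theta\prod_if(p'_i)$, integrate over $\mathcal D$, and use $D_F(\widehat M)\ge D_F(M(x))$. Averaging over $\mathbf p$ finishes the proof. ∎

## 4. The Limit Law

We show that the lower bounds of Proposition 7 already have total mass one in the limit, so that no upper bounds are needed. The tool is a triangular array version of Stone's local limit theorem [12]. We include its standard proof, following the method of [1, Chapter 10].

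**Lemma 8.** *Suppose that $X_m\to\psi(p)$ in law, that $\mathbb E|X_m|^2\to\mathbb E|\psi(p)|^2$, and that $\sqrt m\,\mathbb EX_m\to\mu$. Let $S_m$ be a sum of $N$ independent copies of $X_m$, where $m-N$ is constant. If continuous functions $\kappa^{(m)}$, supported in a common compact set, converge uniformly to $\kappa$, then*
$$m^{r/2}\,\mathbb E\,\kappa^{(m)}(S_m)\longrightarrow\gamma_\Sigma(\mu)\int\kappa .$$

*Proof.* Let $\chi_m$ and $\chi$ be the characteristic functions of $X_m$ and $\psi(p)$. Given $\omega\ne0$, choose $j$ with $\langle\omega,h_j\rangle\neq0$. On the event $p\in C_{h_j}$, the variable $\langle\omega,\psi(p)\rangle$ has no atoms. Thus $|\chi(\omega)|<1$.

The squares $|X_m|^2$ are uniformly integrable. So $\chi_m\to\chi$ locally uniformly, together with the first two derivatives. At the origin, $|\chi_m|^2$ has value $1$, gradient $0$, and Hessian tending to $-2\Sigma$. Hence for every $R$ there is $c_R>0$ such that
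$$|\chi_m(\omega)|\le e^{-c_R|\omega|^2}\qquad\text{for }|\omega|\le R\text{ and all large }m .$$
Taylor expansion also gives $\chi_m(\omega/\sqrt m)^N\to\exp\big(i\langle\omega,\mu\rangle-\frac12\omega^\top\Sigma\omega\big)$.

Suppose that $\kappa_*(\xi)=\int\hat\kappa_*(\omega)e^{i\langle\omega,\xi\rangle}d\omega$ is integrable, with $\hat\kappa_*$ continuous and compactly supported. Dominated convergence gives
$$m^{r/2}\,\mathbb E\,\kappa_*(S_m)=\int\hat\kappa_*(\omega/\sqrt m)\,\chi_m(\omega/\sqrt m)^N\,d\omega\longrightarrow\gamma_\Sigma(\mu)\int\kappa_* .$$
This applies to the strictly positive function $\kappa_*(\xi)=\prod_j\big(\sin^2\xi_j+\sin^2(\sqrt2\,\xi_j)\big)/\xi_j^2$, and to its product with any $e^{i\langle\omega,\xi\rangle}$. By Lévy's continuity theorem, the finite measures $m^{r/2}\kappa_*(\xi)\,\mathbb P(S_m\in d\xi)$ converge weakly to $\gamma_\Sigma(\mu)\kappa_*(\xi)\,d\xi$. Integrating the uniformly convergent functions $\kappa^{(m)}/\kappa_*$ against them proves the claim. ∎

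The *record* of a regular sample is
$$R_m=\big(F,\ \sqrt m\,\tilde x,\ (y_W,t_W)_{W\in F}\big).$$
It lies in the disjoint union, over independent sets $F$, of the spaces $\mathbb R^r\times\prod_{W\in F}(W\times[0,1])$. We equip these spaces with the measures $dz\,d\sigma\,dt$. Samples that are not regular are assigned one additional symbol as their record.

**Theorem 9.** *Assume (A1)–(A3). As $m\to\infty$, the law of $R_m$ converges in total variation to the law with density*
$$\ell(F,z,y,t)=D_F(A)\,\gamma_\Sigma(Hz)\prod_{W\in F}\|y_W\|^{q-1}f(y_W).$$
*In particular, the sample is regular with probability tending to one. In the limit:*

1. *the tie set $F$ has the law $\pi$ of (2);*
2. *given $F$, the $y_W$ and $t_W$ are mutually independent, $y_W$ has density $\|y\|^{q-1}f(y)/b_W$, and $t_W$ is uniform on $[0,1]$;*
3. *$\sqrt m\,\tilde x$ has law $N(0,H^{-1}\Sigma H^{-1})$ and is independent of the rest of the record.*

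*Proof.* Since $\int\gamma_\Sigma(Hz)\,dz=1/\det H$, the component $F$ has $\ell$-mass $\pi(F)$. So $\ell$ is a probability density, and (1)–(3) follow from its product form.

We work with the planted sample. Fix $(F,z,y,t)$, put $k=|F|$ and $x_m=z/\sqrt m$, and set
$$K_m=m^{r/2}\kappa_{x_m}\big(-G(x_m)-\eta(y,t)\big).$$
By Proposition 7 and the homogeneity of $D_F$, the law of $R_m$ dominates the measure with density
$$\ell_m=\frac{(m-r)_k}{m^k}\;\mathbb E\big[D_F(M(x_m)/m)\,K_m\big]\prod_{W\in F}\|y_W\|^{q-1}f(x_m+y_W).$$
Here $\ell_m=0$ if $x_m\notin U$. By Lemma 5, we may apply Lemma 8 to $X_m=\psi(p-x_m)$ with $\mu=-Hz$. Since $\kappa_0$ is a probability density, this gives
$$\mathbb EK_m\to\gamma_\Sigma(Hz). \tag{5}$$

Fix $0<\varepsilon<1$. Let $J'$ be obtained from $J$ by setting it to zero wherever its norm exceeds a constant. Choose the constant so large that $\mathbb EJ'(p)\succeq(1-\varepsilon/2)A$. Translations are continuous in $L^1$, so $\mathbb EJ'(p-x_m)\to\mathbb EJ'(p)$. We have $M(x_m)\succeq\sum_\nu J'(p_\nu-x_m)$. Hoeffding's inequality, applied to each entry of this sum, shows that
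$$M(x_m)/m\succeq(1-\varepsilon)A$$
outside an event of exponentially small probability. Since $0\le K_m\le m^{r/2}\sup\kappa$, it follows that for any random variables $I_m\in[0,1]$,
$$\mathbb E\big[I_mD_F(M(x_m)/m)K_m\big]\ge(1-\varepsilon)^rD_F(A)\,\mathbb E[I_mK_m]-o(1). \tag{6}$$

Take $I_m=1$ and let $\varepsilon\to0$. By (5) and (A1), we obtain $\liminf\ell_m\ge\ell$ almost everywhere. Dominated convergence gives $\int\min(\ell_m,\ell)\to1$. The law of $R_m$ and the limit law both dominate the measure with density $\min(\ell_m,\ell)$, so their total variation distance tends to zero. ∎

**Corollary 10.** *Let $\theta_1,\dots,\theta_r\in(0,1]$ be the eigenvalues of $H^{-1}A$. Then $r-|F|$ converges in law to a sum of independent Bernoulli variables with parameters $\theta_1,\dots,\theta_r$. In particular, the probability that no point is tied tends to $\det A/\det H$.*

*Proof.* By Lemma 4,
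$$\sum_F\pi(F)s^{|F|}=\frac{\det(A+sB)}{\det H}=\prod_{i=1}^r\big(\theta_i+(1-\theta_i)s\big).\qquad∎$$

### 4.1. Case Study: Radial Densities

When the density depends only on the distance to its center, all the parameters $\theta_i$ coincide and can be computed.

**Theorem 11.** *Let $f(y)=\phi(\|y\|)$ satisfy (A1). Then (A2) and (A3) hold, and*
$$r-|F|\ \longrightarrow\ \mathrm{Binomial}\Big(r,\ \frac{q-1}{r+q-2}\Big)\quad\text{in law}.$$
*For $q=2$ the limit is $\mathrm{Binomial}(r,1/r)$, for every polytope and every such profile $\phi$.*

*Proof.* Every cone has positive probability, which gives (A3). Put $m_a=\int_0^\infty\phi(s)s^{a-1}ds$. Polar integration with respect to $\|\cdot\|$, on the cones and on the walls, gives
$$\mathbb E\,\psi(p)=m_{r+q-1}v_0,\qquad \Sigma=m_{r+2q-2}S_0,\qquad A=(q-1)\,m_{r+q-2}S_0,\qquad B=m_{r+q-2}B_0,$$
where $v_0$, $S_0$ and $B_0$ do not depend on $\phi$.

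We determine these constants from the single density $f\propto e^{-\rho}$. It is Lipschitz, and $\nabla f=-\psi f$ decays faster than any power. Thus $\mathbb E\,\psi(p)=-\int\nabla f=0$. So $v_0=0$, and (A2) holds for every $\phi$.

For the same density, differentiate $\mathbb E\,\psi(p-x)=\int\psi(y)f(y+x)\,dy$ at $x=0$. The derivative is $-\Sigma$, so $H=\Sigma$ by Lemma 5. Integration by parts gives $m_{r+2q-2}=(r+q-2)\,m_{r+q-2}$. Hence $(q-1)S_0+B_0=(r+q-2)S_0$, that is, $B_0=(r-1)S_0$.

It follows that $A=\frac{q-1}{r+q-2}H$ for every $\phi$. Now apply Corollary 10. ∎

## 5. The Optimal Face of the Braid Arrangement

We return to the tropical metric, with $r=n-1$, and keep assumptions (A1)–(A3). The *optimal face* of a regular sample is the relatively open face of $\mathcal B_n(P)$ containing $\tilde x$. The *tie graph* $\Gamma_m$ is the forest on $[n]$ formed by the labels of the tie set.

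For each pair $\{i,j\}$, put
$$a_{ij}=(q-1)\,\mathbb E\big[\|p\|^{q-2}\,\mathbf 1\{|p_i-p_j|=\|p\|\}\big],\qquad b_{ij}=\sum_{W\text{ labeled }ij}b_W .$$
For $q=2$, the number $a_{ij}$ is the probability that the population mean has type $\{i,j\}$ with respect to $p$, in the terminology of [4]. Condition (A3) says that the pairs with $a_{ij}>0$ form a connected graph on $[n]$.

**Theorem 12.** *Choose a spanning tree $T$ of the complete graph on $[n]$ with probability proportional to $\prod_{ij\in T}(a_{ij}+b_{ij})$. Delete each edge $ij$ of $T$ independently with probability $a_{ij}/(a_{ij}+b_{ij})$, and call the resulting forest $\Gamma$. Then:*

1. *$\Gamma_m$ converges in law to $\Gamma$;*
2. *with probability tending to one, the only hyperplanes of $\mathcal B_n(P)$ through $\tilde x$ are those given by the ties, so the optimal face has dimension $n-1-|\Gamma_m|$.*

*Proof.* The matrices $A$ and $B$ are the reduced Laplacians with edge weights $a_{ij}$ and $b_{ij}$. In Lemma 4, put $\zeta_W=b_Ws_{ij}$ for each wall with label $ij$. The matrix-tree theorem shows that, under $\pi$, the set of labels has generating function
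$$\frac{\sum_T\prod_{ij\in T}(a_{ij}+s_{ij}b_{ij})}{\sum_T\prod_{ij\in T}(a_{ij}+b_{ij})}=\mathbb E\prod_{ij\in\Gamma}s_{ij}.$$
Together with Theorem 9, this proves (1).

A hyperplane of $\mathcal B_n(P)$ contains $\tilde x$ exactly when the corresponding two coordinates of a residual agree. On $\mathcal E_F$, anchor residuals have distinct coordinates by construction. Let $\Theta$ be the indicator that all bulk residuals have distinct coordinates and that each $y_W$ has exactly one pair of equal coordinates. For fixed $x$ and almost every $y$, we have $\Theta=1$ almost surely. So the lower bound of Proposition 7 is the same for $\Theta$ as for the constant $1$. Its sum over $F$ is $\int\ell_m$, which tends to one. This proves (2). ∎

**Remark 13.** For $q=2$, all weights $a_{ij}>0$ with sum $1$ and all $b_{ij}\ge0$ arise from some density. Place a thin centrally symmetric pair of bumps across walls labeled $ij$, with total wall integral $b_{ij}$ and arbitrarily small mass. Then add symmetric bumps inside the cones to reach the masses $a_{ij}$. Central symmetry gives (A2).

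Next we describe the shape of the face. For each ordered pair $i\ne j$, let $\Delta_{ij}$ be the smallest positive value of $y_i-y_j$ over all residuals $y$, or $\infty$ if there is none. On the event in Theorem 12(2), the closure of the optimal face is
$$\tilde x+\{v:\ v_i=v_j\text{ for }ij\in\Gamma_m,\quad v_i-v_j\le\Delta_{ij}\text{ for }i\ne j\}.$$
This is a polytrope when it is bounded. Let $\lambda_{ij}$ be the integral of $f$ over the hyperplane $y_i=y_j$, with the measure normalized as for $\sigma_W$.

**Theorem 14.** *The pair $\big(\Gamma_m,(m\Delta_{ij})_{i\neq j}\big)$ converges in law to $\big(\Gamma,(E_{ij})_{i\ne j}\big)$. Here the $E_{ij}$ are exponential with rates $\lambda_{ij}$, independent of each other and of $\Gamma$. Rate zero means $E_{ij}=\infty$.*

*Proof.* Fix numbers $\tau_{ij}\ge0$, and put
$$Z_m=\bigcup_{i\neq j}\{y:\ 0<y_i-y_j\le\tau_{ij}/m\},\qquad L=\sum_{i\ne j}\lambda_{ij}\tau_{ij}.$$
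All the inequalities $m\Delta_{ij}>\tau_{ij}$ hold exactly when no residual lies in $Z_m$.

We use the notation of the proof of Theorem 9. By (A1), the point $p-x_m$ lies in the slab indexed by $(i,j)$ with probability $(\lambda_{ij}\tau_{ij}+o(1))/m$. Two parallel slabs are disjoint, and the intersection of two nonparallel slabs has probability $O(m^{-2})$. Hence
$$\mathbb P(p-x_m\in Z_m)=(L+o(1))/m .$$
Let $I_m$ be the indicator that no $p_\nu-x_m$ lies in $Z_m$. Then $\mathbb EI_m\to e^{-L}$.

Given $I_m=1$, the summands of $G(x_m)$ are still independent and identically distributed. Their law still converges to that of $\psi(p)$, with second moments. By the Cauchy–Schwarz inequality and uniform integrability of $|X_m|^2$,
$$\mathbb E\big[|X_m|\,\mathbf 1\{p-x_m\in Z_m\}\big]=o(m^{-1/2}).$$
So their mean is still $-Hz/\sqrt m+o(m^{-1/2})$. Lemma 8 and (5) now give
$$\mathbb E[I_mK_m]\to e^{-L}\gamma_\Sigma(Hz),\qquad\mathbb E[(1-I_m)K_m]\to(1-e^{-L})\gamma_\Sigma(Hz).$$

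For large $m$, no anchor residual lies in $Z_m$. The same holds for any fixed $y_W$. Apply Proposition 7 once with $\Theta=I_m\prod_W\mathbf 1\{y_W\notin Z_m\}$ and once with $\Theta=1-I_m$. By (6) and Fatou's lemma,
$$\liminf\mathbb P(\mathcal E_F,\text{ no residual in }Z_m)\ge\pi(F)\,e^{-L},$$
$$\liminf\mathbb P(\mathcal E_F,\text{ some residual in }Z_m)\ge\pi(F)\,(1-e^{-L}).$$
As $F$ varies, these events are disjoint and the lower bounds sum to one. So each bound is a limit. This identifies the joint survival function. ∎

### 5.1. Consequences for Exact Optimization

Let $q=2$. Then $c$ is the maximum of the quadratics $\frac12\sum_\nu\langle g_\nu,p^{(\nu)}-x\rangle^2$ over all choices of roots $g_\nu$. A *certificate* is a convex combination of these quadratics that is everywhere at least $\min c$. Certificates exist by [4, Theorem 18].

**Corollary 15.** *With probability tending to one, the following hold.*

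1. *A shortest certificate uses exactly $|\Gamma_m|+1$ quadratics.*
2. *For every chamber whose closure contains $\tilde x$, the gradient of its quadratic at $\tilde x$ is a combination of the $|\Gamma_m|$ tie normals in which every coefficient is nonzero.*

*Proof.* For a regular sample, the quadratics that attain the maximum at $\tilde x$ are indexed by $\epsilon\in\{0,1\}^F$. The index $\epsilon$ selects the root $g_W+\epsilon_Wu_W$ for the point tied to $W$. By (1), the corresponding gradient at $\tilde x$ is
$$\sum_{W\in F}\|y_W\|\,(t_W-\epsilon_W)\,u_W .$$
By Theorem 9, the vector $t$ avoids any fixed null set with probability tending to one. This proves (2).

A convex combination is a certificate exactly when it uses only these quadratics and its gradient vanishes at $\tilde x$. By independence of the $u_W$, the latter means that the same convex combination of the cube vertices $\epsilon$ equals $t$. By Carathéodory's theorem, $|F|+1$ vertices suffice. Fewer vertices suffice only for $t$ in a null set. ∎

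The boundary step in the proof of [4, Lemma 31] imposes one facet equation at a time. On the events in Theorem 12(2) and Corollary 15(2), the mean is a critical point of such a problem only if $|\Gamma_m|\le1$. In the remaining cases, faces of higher codimension must be searched as well.

## 6. Explicit Examples

We evaluate the limit law for $q=2$ in two standard models. Both are invariant under permutations of the coordinates, so $a_{ij}=a$ and $b_{ij}=b$ are constant. Thus $\Gamma$ is a uniform spanning tree in which each edge is deleted with probability $\theta=a/(a+b)$. The dimension of the optimal face converges in law to $\mathrm{Binomial}(n-1,\theta)$.

A forest with $k$ edges and component sizes $n_1,\dots,n_{n-k}$ lies in $n^{n-k-2}\prod_in_i$ spanning trees [9]. Its limiting probability is therefore
$$\theta^{\,n-1-k}\Big(\frac{1-\theta}n\Big)^k\prod_in_i .$$

**Example 16 (Uniform entries).** Let the $n$ coordinates be independent and uniform on $[0,1]$. The density on the torus is $f(y)=\max(1-\|y\|,0)$, which is radial. Theorem 11 gives $\theta=1/(n-1)$. The same value holds for the uniform law on a tropical ball and for $f\propto e^{-\|y\|^2/2}$. The limiting probabilities for the optimal face are as follows.

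| $n$ | open chamber | codimension at most one | vertex |
|---|---|---|---|
| $3$ | $1/4$ | $3/4$ | $1/4$ |
| $4$ | $1/27$ | $7/27$ | $8/27$ |
| $5$ | $1/256$ | $13/256$ | $81/256$ |
| $10$ | $\approx2.6\cdot10^{-9}$ | $\approx1.9\cdot10^{-7}$ | $\approx0.346$ |
| general | $\dfrac1{(n-1)^{n-1}}$ | $\dfrac{n^2-3n+3}{(n-1)^{n-1}}$ | $\Big(\dfrac{n-2}{n-1}\Big)^{n-1}$ |

If first $m\to\infty$ and then $n\to\infty$, the dimension of the optimal face converges to a Poisson variable with mean one.

**Example 17 (Gaussian entries).** Let $p$ be the class of $Y\sim N(0,I_n)$. Condition (A2) holds by symmetry. View $\psi$ as a vector in $\mathbb R^n$ with coordinate sum zero, and $H$ as the full Laplacian with weights $a+b$. Differentiating the Gaussian density and using Lemma 5 gives $H=\mathbb E\,\psi(Y)Y^\top$. Taking traces yields $n(n-1)(a+b)=\mathbb E\|Y\|^2$. Since $\binom n2a=1$, we obtain
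$$\theta=\frac2{\mathbb E\,(\max_iY_i-\min_iY_i)^2}.$$
As $n\to\infty$, this is asymptotic to $1/(4\log n)$. The limiting expected dimension is then asymptotic to $n/(4\log n)$, compared with exactly $1$ for uniform entries.

## 7. Discussion

We have determined the limit law of the face of the braid arrangement that contains a tropical Fréchet mean. The smooth part and the wall part of the population Hessian enter the usual central limit theorem only through their sum. The optimal face distinguishes them. Several questions remain open.

All our theorems keep the dimension fixed and give no rate of convergence. In particular, the Poisson law in Example 16 is an iterated limit. We do not know how fast $m$ must grow with $n$ for it to hold as a joint limit.

The assumption $q>1$ is essential to the proof. For tropical Fermat–Weber points, the gradients lie in the root lattice and the anchors no longer give strict convexity. Both Proposition 7 and Lemma 8 would need discrete replacements.

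Finally, phylogenetic data lie on the space of ultrametrics and have no density on the ambient torus. Their coordinates satisfy equalities before any mean is computed. It would be interesting to know which random structure replaces the spanning forest for such data.
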